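\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace,hyperref}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newcommand{\OLDT}{\ensuremath{\mathsf{OLDT}}\xspace}
\newcommand{\Reg}{\ensuremath{\mathsf{Reg}}\xspace}
\newcommand{\Fifo}{\textsc{Fifo}\xspace}
\newcommand{\Wait}{\textsc{Wait}\xspace}
\newcommand{\DHedge}{\textsc{Dwell-Hedge}\xspace}
\newcommand{\DConvex}{\textsc{Dwell-Convex}\xspace}
\newcommand{\WRound}{\textsc{w-Rounding}\xspace}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\boldsymbol{1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Online Learning with a Minimum Dwell Time Guarantee}
\author{Claude}
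\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study full-information online learning under a minimum dwell time: a learner that changes its action must keep the new action for at least $\tau$ rounds. The standard remedy, updating once per block of $\tau$ rounds, multiplies the regret by $\sqrt{\tau}$. We show that against an oblivious adversary the true price is additive. With $n$ experts and $T$ rounds, the minimax regret is $\Theta(\min\{T,\sqrt{T\ln n}+\tau\ln n\})$, and the classical bound $\sqrt{(T/2)\ln n}$ holds unchanged up to dwell times of order $\sqrt{T/\ln n}$. Our main tool is a lossless online rounding scheme, which realizes every sequence of action distributions that is compatible with the dwell time. The same scheme determines the minimax regret for convex Lipschitz losses and for Littlestone classes up to a factor of $\ln T$. A weighted variant gives the optimal regret for experts at every confidence level.
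\end{abstract}

\section{Introduction}

Changing a decision is often expensive, and a large literature studies online learning with few changes of action~\cite{KV05,GVW10,DLN15,AHM15,AT18,SK21,AKST24}. These works control the \emph{total number} of switches, through a fee per switch or a global budget. Their central finding is that about $\sqrt{T}$ switches suffice for optimal regret over $T$ rounds.

Many systems restrict the \emph{spacing} of switches instead. A switched control system is kept stable by running each controller for a minimum dwell time~\cite{Mor96}, and a generator that is turned on must stay on for a minimum period~\cite{RT05}. A budget does not ensure this, since it allows switches to come in bursts. The constraint also makes learning harder. A learner that has just switched must hold its action for $\tau$ rounds, however badly that action performs.

Known results leave a polynomial gap for this problem. With $n$ experts, updating once per block of $\tau$ rounds gives regret $O(\sqrt{\tau T\ln n})$. A dwell time $\tau$ permits about $T/\tau$ switches, so the budget lower bound of Altschuler and Talwar~\cite{AT18} gives $\Omega(\min\{T,\sqrt{T\ln n}+\tau\ln n\})$. At $\tau=\sqrt T$ the two bounds scale as $T^{3/4}$ and $T^{1/2}$. We know of no work that closes this gap. Neighboring problems suggest that blocking could be optimal: the factor $\sqrt{\tau}$ is necessary when feedback is delayed by $\tau$ rounds~\cite{WO02}, and, up to logarithms, when a bandit learner has $T/\tau$ switches~\cite{AT18}.

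This paper closes the gap for Online Learning with Dwell Time (\OLDT). We start from an idea of Zargari et al.~\cite{ZNH25}, developed for selling indivisible units under group fairness constraints. They solve a fractional problem and then round it online, correlating decisions over time so that a hard constraint holds on every run while each decision keeps its fractional value in expectation. Exactness is what regret analysis needs, because a rounding that loses a constant factor can add regret linear in $T$. We show that the dwell time constraint admits such a lossless rounding.

\subsection{Our Contributions}

We first characterize the sequences of action distributions that can be played with dwell time $\tau$, and give one online scheme that realizes all of them (Theorem~\ref{thm:rounding}). The distributions of Hedge qualify whenever its learning rate is at most $(\ln 4)/\tau$. This gives regret at most $\sqrt{(T/2)\ln n}+\tau\log_4 n$ and determines the minimax rate for all $n$, $T$ and $\tau$ (Theorem~\ref{thm:experts}). For classes of Littlestone dimension $d$ we obtain $\widetilde O(\sqrt{dT}+d\tau)$ (Corollary~\ref{cor:littlestone}). For convex Lipschitz losses in dimension $d$ we obtain $O(\min\{\sqrt{\tau T},\sqrt T+\tau\sqrt d\ln T\})$ (Theorem~\ref{thm:convex}). Both bounds are tight up to a factor of $\ln T$, which we do not remove.

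Exact marginals control only the expected regret. To control its tail, we make the rounding exact under a measure that gives more weight to the runs that have been unlucky so far. The resulting algorithm does not take $\delta$ as input, and has regret $O(\sqrt{T\ln(n/\delta)}+\tau\ln(n/\delta))$ with probability $1-\delta$. We prove a matching lower bound (Theorem~\ref{thm:tail}).

\subsection{Related Work}

Our problem draws on three lines of research. For background on online learning, see~\cite{CL06}.

\noindent\textbf{Online learning with limited switching.}
Follow the Lazy Leader~\cite{KV05}, Shrinking Dartboard~\cite{GVW10} and random-walk perturbation~\cite{DLN15} have $O(\sqrt{T\ln n})$ regret and switches in expectation. Altschuler and Talwar~\cite{AT18} treat high-probability bounds and hard budgets, and their results determine the budgeted rate up to logarithms. For convex losses, the line of work~\cite{AHM15,SK21,AKST24} reaches regret $\widetilde O(\sqrt T+\sqrt d\,T/S)$ with $S$ expected switches. These algorithms do not guarantee a gap between switches. Our fractional algorithm for convex losses is the regularized Gibbs distribution of Agarwal et al.~\cite{AKST24}.

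\noindent\textbf{Online rounding.}
The scheme of~\cite{ZNH25} consumes units of inventory in order, and divides each fractional allocation by the probability that the current unit is still available. It builds on a scheme for rentals~\cite{Nek25} and is related to pivotal sampling~\cite{DT98}. Buchbinder, Naor and Wajc~\cite{BNW23} showed, for online matching, that extra constraints on a fractional algorithm can make lossless rounding possible. We follow that plan as well. Representing an action by a uniform point under a density is the device behind Shrinking Dartboard~\cite{GVW10}.

\noindent\textbf{Dwell time constraints.}
Polyhedral descriptions of on/off sequences with minimum up times are known in unit commitment~\cite{LLM04,RT05}. Our inequality~\eqref{eq:window} is a rearrangement of the turn-on inequality of~\cite{RT05}. Zeile et al.~\cite{ZRS21} round relaxed controls deterministically under dwell times, with an error that grows with the dwell time. In learning, Komiyama et al.~\cite{KSN13} study stochastic bandits with lock-up periods, and Nakamura et al.~\cite{NII26} reduce online switching control to experts with switching costs.

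\section{Problem Formulation and Preliminaries}

We now define \OLDT, its performance metric, and the fractional problem that our algorithms solve.

\subsection{\OLDT: Problem Statement and Assumptions}

In each round $t\in[T]$ a learner chooses an action $x_t\in\X$, pays $\ell_t(x_t)$, and then observes the loss function $\ell_t$. It \emph{switches} in round $t\ge2$ if $x_t\ne x_{t-1}$. It is \emph{locked} in round $t$ if it switched in one of the rounds $t-\tau+1,\dots,t-1$.

\begin{definition}[Dwell Time]
A learner has dwell time $\tau$ if, for every loss sequence and with probability one, it never switches while locked. Equivalently, any $\tau$ consecutive rounds contain at most one switch.
\end{definition}

The adversary is oblivious, that is, the losses are fixed in advance. This is the standard assumption under limited switching, since an adaptive adversary forces linear regret on an experts algorithm with $o(T)$ switches~\cite{AT18}. The learner knows the integers $T\ge2$ and $\tau\ge 1$, and in regret bounds we take $\tau\le T$ without loss of generality. In the \emph{\bfseries experts} setting, $\X=[n]$ with $n\ge2$ and losses lie in $[0,1]$. In the \emph{\bfseries convex} setting, $\X\subset\mathbb R^d$ is a convex body of Euclidean diameter at most $1$, and losses are convex and $1$-Lipschitz.

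Our definition does not constrain the first action. To hold it for $\tau$ rounds as well, one can ignore the first $\tau-1$ losses, which adds at most $\tau$ to the regret. Throughout, $[z]^+=\max\{z,0\}$, and $c$ denotes a positive universal constant that may vary between statements.

\subsection{Regret and the Fractional Relaxation}

\noindent\textbf{Performance metric: regret.}
The regret is the random variable
\[
\Reg=\sum\nolimits_{t}\ell_t(x_t)-\min_{u\in\X}\sum\nolimits_t\ell_t(u).
\]
Its expectation depends only on the marginal law of each $x_t$. We describe these laws by densities $p_t$ with respect to counting measure (for finite $\X$) or Lebesgue measure (for convex $\X$). A \emph{fractional algorithm} computes $p_t$ deterministically from $\ell_1,\dots,\ell_{t-1}$. For example, Hedge with prior $\pi$ and rate $\eta$ sets $p_t(i)\propto\pi(i)\exp(-\eta\sum_{s<t}\ell_s(i))$. For every expert $i$ it satisfies~\cite[Chapter~2]{CL06}
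\begin{equation}\label{eq:hedge}
\sum\nolimits_t\langle p_t,\ell_t\rangle-\sum\nolimits_t\ell_t(i)\le\frac{\ln(1/\pi(i))}{\eta}+\frac{\eta T}{8},
\qquad
\left|\ln\frac{p_{t+1}(i)}{p_t(i)}\right|\le\eta .
\end{equation}
The second bound holds because the ratio equals $e^{-\eta\ell_t(i)}/\langle p_t,e^{-\eta\ell_t}\rangle$. The prior is uniform unless stated otherwise.

\noindent\textbf{Fractional constraint: bounded outflow.}
Let $o_t(x)=[p_{t-1}(x)-p_t(x)]^+$ be the \emph{outflow} from $x$ in round $t$, with $o_t=0$ for $t>T$.

\begin{definition}[$\tau$-Admissibility]
Densities $p_1,\dots,p_T$ are $\tau$-admissible if, for every $s\in\{2,\dots,T\}$ and almost every $x$,
\begin{equation}\label{eq:window}
\sum\nolimits_{r=s}^{s+\tau-1}o_r(x)\le p_{s-1}(x).
\end{equation}
\end{definition}

Thus the mass present at an action just before a window of $\tau$ rounds must cover all outflow during that window.

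\section{\OLDT with Expert Advice}\label{sec:experts}

In this section we determine the minimax expected regret for experts. We first examine what existing algorithms achieve.

\subsection{Warm Up: Blocking and Waiting}

Running Hedge on blocks of $\tau$ rounds gives regret $O(\sqrt{\tau T\ln n})$. The factor $\sqrt\tau$ is unavoidable with fixed blocks, since the adversary can keep the loss constant on each block.

A second option is to postpone forbidden switches. Given a target sequence $g_1,g_2,\dots$ of actions, the rule \Wait plays $x_t=g_t$ unless it is locked, in which case it plays $x_{t-1}$.

\begin{lemma}\label{lem:wait}
\Wait has dwell time $\tau$, and it reproduces any target that has dwell time $\tau$. In general, $x_t\neq g_t$ only if the target switches at least twice in the rounds $t-2\tau+1,\dots,t$.
\end{lemma}

See Appendix~\ref{app:wait} for the proof. Shrinking Dartboard~\cite{GVW10} has the marginals of Hedge and switches in each round with conditional probability at most $\eta$. With this target, waiting adds at most $2\tau^2\eta^2T$ to the expected regret. Tuning $\eta$ gives $O(\sqrt{T\ln n}+(T\tau^2\ln^2n)^{1/3})$. This improves on blocking but still scales as $T^{2/3}$ at $\tau=\sqrt T$, because the small error in the marginals is paid in every round.

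\subsection{Optimal Randomized Algorithm: \DHedge}

Algorithm~\ref{alg:fifo} removes this error. It keeps a uniformly random point $(x_t,h_t)$ under the graph of $p_t$, and treats the column above each action as a first-in, first-out queue. New mass enters at the top, and outflow leaves from the bottom. A learner that has just arrived therefore sits above all older mass, and it moves again only after that mass has left.

\begin{algorithm}[ht]
\SetKwInput{KwInput}{Input}
\SetKwInput{KwInit}{Initialize}
\KwInput{Densities $p_1,p_2,\dots$, where $p_t$ is revealed at the start of round $t$.}
\KwInit{Draw $(x_1,h_1)$ uniformly from $\{(x,h):0<h\le p_1(x)\}$.}
\For{$t=2,\dots,T$}{
\eIf{$h_{t-1}>o_t(x_{t-1})$}{
Set $x_t=x_{t-1}$ and $h_t=h_{t-1}-o_t(x_{t-1})$\;}{
Draw $(x_t,h_t)$ uniformly from $\{(x,h):p_{t-1}(x)<h\le p_t(x)\}$\;}}
\caption{First-In First-Out Lossless Rounding (\Fifo)}\label{alg:fifo}
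\end{algorithm}

In the terms of~\cite{ZNH25}, each layer of mass that enters an action acts as a unit of inventory. The cumulative outflow acts as the utilization level, and it consumes the layers in order.

\begin{theorem}[\OLDT: Lossless Online Rounding]\label{thm:rounding}
For any densities $p_1,\dots,p_T$, \Fifo satisfies $x_t\sim p_t$ for every $t$. If it switches to $x$ in round $s$ and \eqref{eq:window} holds at $(s,x)$, then it does not switch again before round $s+\tau$. Moreover, the following are equivalent:
\begin{enumerate}
\item[(i)] some random action sequence with dwell time $\tau$ has marginals $p_1,\dots,p_T$;
\item[(ii)] the densities are $\tau$-admissible;
\item[(iii)] the output of \Fifo has dwell time $\tau$.
\end{enumerate}
\end{theorem}

We prove this in Appendix~\ref{app:rounding}. The sequence in (i) may be designed with knowledge of all the densities, so \Fifo succeeds online whenever any offline rounding does. In particular, randomized experts algorithms with dwell time $\tau$ and $\tau$-admissible fractional algorithms have exactly the same minimax regret. The next lemma, proved in Appendix~\ref{app:ln4}, gives a test for admissibility.

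\begin{lemma}\label{lem:ln4}
If positive numbers $z_0,\dots,z_m$ satisfy $\sum_{r=1}^m|\ln(z_r/z_{r-1})|\le\ln4$, then $\sum_{r=1}^m[z_{r-1}-z_r]^+\le z_0$.
\end{lemma}

The sequence $(1,2+\epsilon,1)$ shows that $\ln 4$ cannot be increased. We define \DHedge as \Fifo applied to Hedge with $\eta=\min\{\sqrt{8\ln n/T},(\ln4)/\tau\}$. It takes $O(n)$ time per round.

\begin{theorem}[\OLDT with Experts: Optimal Randomized Algorithm]\label{thm:experts}
\DHedge has dwell time $\tau$ and satisfies
\[
\E[\Reg]\le\sqrt{(T/2)\ln n}+\tau\log_4n .
\]
The second term can be dropped if $\tau\le(\ln2)\sqrt{T/(2\ln n)}$. Conversely, every learner with dwell time $\tau$ has $\E[\Reg]\ge c\min\{T,\sqrt{T\ln n}+\tau\ln n\}$ on some loss sequence.
\end{theorem}

Appendix~\ref{app:experts} contains the proof. The lower bound also follows from~\cite{AT18}. We give a direct argument because Section~\ref{sec:tail} needs its tail version. The bound $\sqrt{(T/2)\ln n}$ is asymptotically optimal even for unconstrained learners~\cite{CL06}, so a dwell time of order $\sqrt{T/\ln n}$ does not affect the leading constant.

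The result extends to binary classification. Here an action is an arbitrary classifier, the loss is its error on a labeled example revealed after the round, and regret is measured against a class $\mathcal H$.

\begin{corollary}[Littlestone Classes]\label{cor:littlestone}
If $\mathcal H$ has Littlestone dimension $d\ge1$, some learner with dwell time $\tau$ has $\E[\Reg]=O(\sqrt{dT\ln T}+d\tau\ln T)$. If $d\ge4$, every such learner has $\E[\Reg]\ge c\min\{T,\sqrt{dT}+d\tau\}$ on some sequence.
\end{corollary}

The proof, in Appendix~\ref{app:littlestone}, must also account for experts that change their own classifiers.

\section{\OLDT with Convex Losses}\label{sec:convex}

Applying Theorem~\ref{thm:experts} to a fine net of a convex body gives regret $\widetilde O(\sqrt{dT}+d\tau)$, which has the wrong dependence on $d$ in both terms. Algorithm~\ref{alg:convex} uses a better relaxation. It is admissible only outside a set of small probability, so we follow \Fifo with \Wait.

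\begin{algorithm}[ht]
\SetKwInput{KwInput}{Input}
\SetKwInput{KwInit}{Initialize}
\KwInput{$\X$, $T$, $\tau$, and a point $x_0\in\X$.}
\KwInit{$\mu=\sqrt{T+12d\tau^2\ln^2T}$ and $\beta=\mu/(6\tau^2\ln T)$.}
\For{$t=1,\dots,T$}{
Set $p_t(x)\propto\exp\big(-\beta\big(\sum_{s<t}\ell_s(x)+\frac{\mu}{2}\|x-x_0\|^2\big)\big)$ on $\X$\label{line:relax}\;
Let $g_t$ be the action of \Fifo on $p_1,\dots,p_t$\label{line:fifo}\;
Play the action of \Wait on $g_1,\dots,g_t$, and observe $\ell_t$\label{line:wait}\;}
\caption{Online Convex Optimization with Dwell Time (\DConvex)}\label{alg:convex}
\end{algorithm}

\subsection{Relaxation Phase (line~\ref{line:relax}): A Regularized Gibbs Distribution}

As in~\cite{AKST24}, the regularizer makes $p_t$ strongly log-concave, so each loss is concentrated around its mean. This bounds the regret. It also shows that the density changes slowly at a typical point.

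\begin{lemma}\label{lem:gibbs}
The densities of Algorithm~\ref{alg:convex} satisfy $\sum_t\E_{x\sim p_t}[\ell_t(x)]-\sum_t\ell_t(u)\le\mu+1$ for every $u\in\X$. For each $s\in\{2,\dots,T\}$, inequality~\eqref{eq:window} fails with probability at most $8\tau/T^3$ over $x\sim p_s$.
\end{lemma}

The proof appears in Appendix~\ref{app:gibbs}.

\subsection{Rounding Phase (lines~\ref{line:fifo}--\ref{line:wait}): Enforcing the Dwell Time}

The guarantee of Theorem~\ref{thm:rounding} is local: a stay can be too short only if \eqref{eq:window} fails at the action where it begins. By Lemma~\ref{lem:gibbs}, \Wait therefore intervenes so rarely that its expected cost is a constant.

\begin{theorem}[\OLDT with Convex Losses]\label{thm:convex}
\DConvex has dwell time $\tau$ and satisfies
\[
\E[\Reg]\le\sqrt{T+12d\tau^2\ln^2T}+9 .
\]
If $\X$ is a Euclidean ball of diameter $1$, every learner with dwell time $\tau$ has $\E[\Reg]\ge c\min\{\sqrt{\tau T},\sqrt T+\tau\sqrt d\}$ on some loss sequence.
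\end{theorem}

We prove this in Appendix~\ref{app:convex}. Online gradient descent~\cite{Zin03} on blocks has regret $O(\sqrt{\tau T})$, so the better of the two algorithms is optimal within a factor $O(\ln T)$. Blocking is optimal when $d\ge T/\tau$. Unlike \DHedge, \DConvex needs exact integration and sampling over $\X$, and we make no claim about its running time.

\section{Improving Tail Guarantees via Weighted Rounding}\label{sec:tail}

We return to experts. Correct marginals do not imply that the regret is concentrated. The loss is a sum over as many as $T/\tau$ long stays, and independent stays could fluctuate by $\sqrt{\tau T}$ in total. We prevent large upward fluctuations by changing the measure under which the rounding is exact.

\begin{definition}[Stable Weights]
Positive random variables $\omega_1,\dots,\omega_T$ are $\gamma$-stable weights if each $\omega_t$ is a known function of the actions and losses before round $t$, and $|\ln(\omega_{t+1}/\omega_t)|\le\gamma$ always. For an event $F$ we write $Q_t(F)=\E[\omega_t\one_F]/\E[\omega_t]$.
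\end{definition}

The expectations are over the learner's randomness. Since the adversary is oblivious and feedback is full, the learner can compute $Q_t$ of any event about its first $t-1$ actions before it plays round $t$. Algorithm~\ref{alg:weighted} uses the rule of~\cite{ZNH25} in its direct form: it divides the mass that must move by the mass that is available to move.

\begin{algorithm}[ht]
\SetKwInput{KwInput}{Input}
\SetKwInput{KwInit}{Initialize}
\KwInput{Distributions $p_t$ on $[n]$ and weights $\omega_t$, revealed online.}
\KwInit{Draw $x_1\sim p_1$.}
\For{$t=2,\dots,T$}{
For all $i$, compute $q_t(i)=Q_t(x_{t-1}=i)$ and $f_t(i)=Q_t(x_{t-1}=i,\text{ not locked in round }t)$\;
Let $i=x_{t-1}$ and set $x_t=i$\;
\If{the learner is not locked and $q_t(i)>p_t(i)$}{
With probability $(q_t(i)-p_t(i))/f_t(i)$, redraw $x_t$ proportionally to $[p_t-q_t]^+$\;}}
\caption{Weighted Lossless Rounding (\WRound)}\label{alg:weighted}
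\end{algorithm}

\begin{lemma}\label{lem:weighted}
Suppose that the $p_t$ are positive with $|\ln(p_{t+1}(i)/p_t(i))|\le\eta$, that the weights are $\gamma$-stable, and that $(\eta+2\gamma)\tau\le\ln2$. Then \WRound is well defined, has dwell time $\tau$, and satisfies $Q_t(x_t=i)=p_t(i)$ for all $t$ and $i$.
\end{lemma}

The proof is in Appendix~\ref{app:weighted}. We apply the lemma to Hedge with $\eta=\min\{\sqrt{8\ln n/T},1/(4\tau)\}$. For the weights we use product potentials~\cite{CMS07} mixed over learning rates~\cite{KE15}. Let $y_t=\ell_t(x_t)-\langle p_t,\ell_t\rangle$, and for $k=0,\dots,\lceil\log_4T\rceil$ set
\begin{equation}\label{eq:weights}
\lambda_k=\min\Big\{\frac{2^k}{\sqrt T},\frac1{6\tau}\Big\},\qquad
M^k_t=\prod_{s\le t}(1+\lambda_ky_s),\qquad
\omega_t=\sum_k2^{-k-1}\lambda_kM^k_{t-1}.
\end{equation}

\begin{theorem}[\OLDT with Experts: Optimal Tail Bound]\label{thm:tail}
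With these choices, \WRound has dwell time $\tau$ and takes $O(n\tau\ln T)$ time per round. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\Reg\le\sqrt{(T/2)\ln n}+4\tau\ln n+4\sqrt{T\ln(2/\delta)}+12\tau\ln(2/\delta).
\]
Conversely, for every $\delta\le1/16$ and every learner with dwell time $\tau$, there is a loss sequence on which $\Reg\ge c\min\{T,\sqrt{T\ln(n/\delta)}+\tau\ln(n/\delta)\}$ with probability greater than $\delta$.
\end{theorem}

Appendix~\ref{app:tail} gives the proof. At confidence level $1-\delta$, the unconstrained rate $\sqrt{T\ln(n/\delta)}$ is thus attainable with dwell times up to order $\sqrt{T/\ln(n/\delta)}$.

\section{Conclusion and Future Work}

We showed that a minimum dwell time has an additive price in full-information online learning. For experts we determined the minimax regret up to constants, both in expectation and with high probability. For convex losses and Littlestone classes we determined it up to a factor of $\ln T$. In each case the key step is a rounding scheme that meets the constraint while preserving the prescribed marginals.

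Three questions remain. The first is whether the factors of $\ln T$ can be removed. The second is the best constant in front of $\tau\ln n$, which Theorem~\ref{thm:rounding} reduces to a deterministic game. The third is whether the additive rate is attainable for combinatorial action sets that are accessible only through an optimization oracle.

\appendix

\section{Section~\ref{sec:experts} Proofs}

\subsection{Proof of Lemma~\ref{lem:wait}}\label{app:wait}

\Wait never switches while locked. If the target has dwell time $\tau$, induction on $t$ shows that \Wait is not locked when the target switches, so the two sequences coincide.

Now suppose $x_t\ne g_t$. Then \Wait is locked, so its latest switch was in a round $s\in\{t-\tau+1,\dots,t-1\}$. Since $g_s=x_s=x_t\ne g_t$, the target switches in one of the rounds $s+1,\dots,t$. If $x_{s-1}=g_{s-1}$, the target also switches in round $s$. Otherwise the same argument, applied to round $s-1$, gives a switch of the target in one of the rounds $s-\tau+1,\dots,s-1$. In both cases there are two switches in the rounds $t-2\tau+1,\dots,t$. \qed

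\subsection{Proof of Theorem~\ref{thm:rounding}}\label{app:rounding}

\textbf{Marginals.} Let $G_t=\{(x,h):0<h\le p_t(x)\}$, a set of measure one. We show by induction that $(x_t,h_t)$ is uniform on $G_t$, which implies $x_t\sim p_t$. This holds for $t=1$. In round $t\geq 2$, the action is kept on the region $\{(x,h):o_t(x)<h\le p_{t-1}(x)\}$. The map $(x,h)\mapsto(x,h-o_t(x))$ preserves measure and sends this region onto
\[
G'=\{(x,h):0<h\le\min\{p_{t-1}(x),p_t(x)\}\}.
\]
With the remaining probability $\int o_t$, the point is redrawn uniformly from $G_t\setminus G'$. That set has measure $\int[p_t-p_{t-1}]^+=\int o_t$. Hence $(x_t,h_t)$ has density one on all of $G_t$.

\textbf{Length of a stay.} If \Fifo switches to $x$ in round $s$, then $h_s>p_{s-1}(x)$. If \eqref{eq:window} holds at $(s,x)$, then $h_s-\sum_{r=s+1}^{t}o_r(x)>0$ for every $t\le s+\tau-1$. So the action is kept through round $s+\tau-1$. Since $x_s$ has a density, null sets of actions are almost surely avoided. Thus (ii) implies (iii), and (iii) implies (i) by the first part.

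\textbf{Necessity.} Assume (i). Fix $s$ and a measurable set $B\subseteq\X$. For $s\le r\le\min\{s+\tau-1,T\}$, let $B_r=\{x\in B:o_r(x)>0\}$ and let $F_r$ be the event $\{x_{r-1}\in B,\ x_r\ne x_{r-1}\}$. Then
\[
\int_Bo_r=\P(x_{r-1}\in B_r)-\P(x_r\in B_r)\le\P(F_r).
\]
The window contains at most one switch. So, up to null sets, the events $F_r$ are disjoint and each implies $x_{s-1}\in B$. Summing gives $\int_B\sum_ro_r\le\int_Bp_{s-1}$. As $B$ is arbitrary, (ii) follows. \qed

\subsection{Proof of Lemma~\ref{lem:ln4}}\label{app:ln4}

Let $U_r$ and $D_r$ be the total increase and the total decrease of $\ln z$ in the first $r$ steps, so that $z_r=z_0e^{U_r-D_r}$. In a decreasing step $U_r=U_{r-1}$. Therefore every step satisfies $[z_{r-1}-z_r]^+\le z_0e^{U_m}(e^{-D_{r-1}}-e^{-D_r})$. Summing, and using $w(1-w)\le1/4$ with $w=e^{-D_m}$, we obtain
\[
\sum_{r=1}^m[z_{r-1}-z_r]^+\le z_0e^{U_m}(1-e^{-D_m})\le\frac{z_0}{4}e^{U_m+D_m}\le z_0.
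\]
This proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:experts}}\label{app:experts}

Since $\eta\tau\le\ln4$, the second bound in \eqref{eq:hedge} and Lemma~\ref{lem:ln4} show that Hedge is $\tau$-admissible. By Theorem~\ref{thm:rounding}, \DHedge has dwell time $\tau$ and expected regret at most $(\ln n)/\eta+\eta T/8$. If $\tau\le(\ln2)\sqrt{T/(2\ln n)}$, then $\eta=\sqrt{8\ln n/T}$ and this equals $\sqrt{(T/2)\ln n}$. Otherwise it is at most $\tau\log_4n+\sqrt{(T/8)\ln n}$.

The lower bound is the second statement of the following lemma. In all our lower bounds the losses are random and independent of the learner's randomness. Averaging then yields a fixed loss sequence with the same guarantee.

\begin{lemma}\label{lem:lower}
Let $0<\delta\le1/16$, $L=\ln(n/\delta)$ and $R=c\min\{T,\sqrt{TL}+\tau L\}$. Every learner with dwell time $\tau$ has $\P(\Reg\ge R)>\delta$ on some loss sequence. For $\delta=1/16$, it also has $\E[\Reg]\ge R$ on some loss sequence.
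\end{lemma}

\begin{proof}
\textbf{Hard instance.} Take positive integers $b,k,m$ with $bkm\le T$ and $k\le k_0:=\max\{1,\lfloor L/6\rfloor\}$. Split the first $bkm$ rounds into $km$ blocks of length $b$, and set all later losses to zero. For each block $r$ and each $j\le\lfloor n/2\rfloor$, draw an independent uniform sign $\varepsilon_{r,j}$. Throughout block $r$, experts $2j-1$ and $2j$ have losses $(1+\varepsilon_{r,j})/2$ and $(1-\varepsilon_{r,j})/2$. If $n$ is odd, expert $n$ copies expert $1$.

Let $Z=\max_j|\sum_r\varepsilon_{r,j}|$. The best expert has loss $b(km-Z)/2$. Write the learner's loss in the first round of block $r$ as $(1+\sigma_r)/2$, and let $V=\sum_r\sigma_r$. That action is chosen before the signs of the block are seen, so the $\sigma_r$ are independent uniform signs. A switch inside a block reduces the learner's loss on that block by at most $b-1$. If $N$ is the number of switches in the first $bkm$ rounds, then
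\begin{equation}\label{eq:block}
\Reg\ge b(V+Z)/2-(b-1)N .
\end{equation}

\textbf{Size of $V+Z$.} A sum of $m$ uniform signs has second moment $m$ and fourth moment at most $3m^2$. By the Paley--Zygmund inequality and symmetry, it is at least $\sqrt m/2$ with probability at least $\xi:=3/32$. A sum of $km$ signs is therefore at least $a:=k\sqrt m/2$ with probability at least $\xi^k$.

\emph{Case 1: $\xi^k>\delta$.} Since $Z\ge0$, we have $\P(V+Z\ge a)\ge\P(V\ge a)>\delta$.

\emph{Case 2: $\xi^k\le\delta$.} Then $k\ge2$, so $L\ge6k$ and $n=\delta e^L\ge\xi^ke^{6k}$. As $\xi^2e^6>3$, we get $\lfloor n/2\rfloor\xi^k\ge n\xi^k/3\ge1$. Hence $\P(Z<a)\le(1-2\xi^k)^{\lfloor n/2\rfloor}\le e^{-2}$. Also $\P(V\ge0)\ge1/2$, so $\P(V+Z\ge a)\ge1/2-e^{-2}>\delta$.

When $\delta=1/16$, Case 1 forces $k=1$, and so $\P(Z\ge a)\ge3/16$ in both cases. Since $\E[V]=0$, this gives $\E[V+Z]\ge3a/16$. To summarize, the bound $V+Z\ge k\sqrt m/16$ holds with probability greater than $\delta$, and for $\delta=1/16$ it holds in expectation. The bounds below hold in the same two senses.

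\textbf{Choice of parameters.} Note that $k_0\ge L/12$. First take $b=1$, $k=\min\{k_0,T\}$ and $m=\lfloor T/k\rfloor$. Then \eqref{eq:block} gives $\Reg\ge k\sqrt m/32\ge c\min\{T,\sqrt{TL}\}$. If $\tau<4096$ this suffices, because $\min\{T,\tau L\}\le4096\min\{T,\sqrt{TL}\}$.

If $\tau\ge4096$, consider also $m=4096$, $b=\lfloor\tau/m\rfloor$ and $k=\min\{k_0,\lfloor T/\tau\rfloor\}$. Any $m$ consecutive blocks span at most $\tau$ rounds, so $N\le k$. Now \eqref{eq:block} gives $\Reg\ge2bk-bk\ge c\min\{T,\tau L\}$. The better of the two instances proves the lemma.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:littlestone}}\label{app:littlestone}

\textbf{Upper bound.} The Standard Optimal Algorithm (SOA)~\cite{Lit88} maps each sequence of labeled examples to a classifier, and makes at most $d$ mistakes on any sequence consistent with $\mathcal H$. Extend it arbitrarily to other sequences. In the spirit of~\cite{BPS09}, we create an expert for each $A\subseteq[T]$. In round $t$, it uses the output of SOA on the examples with indices in $A\cap[t-1]$.

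Given a hypothesis in $\mathcal H$, build $A$ by scanning the rounds in order and adding each round in which the hypothesis is correct and the expert errs. The examples in $A$ are consistent with $\mathcal H$, and SOA errs on each of them. So $|A|\le d$, and this expert makes at most $d$ more mistakes than the hypothesis.

Let the prior $\pi$ include each round in $A$ independently with probability $1/T$. Then $\ln(1/\pi(A))\le\Lambda:=d\ln T+\ln4$ whenever $|A|\le d$. Run Hedge with this prior and $\eta=\min\{\sqrt{8\Lambda/T},(\ln4)/(2\tau)\}$, and round it with \Fifo. By Lemma~\ref{lem:ln4} and Theorem~\ref{thm:rounding}, the resulting experts $A_t\sim p_t$ have dwell time $2\tau$. Let $g_t$ be the classifier of $A_t$ in round $t$. By \eqref{eq:hedge}, the sequence $g$ has expected regret $O(\sqrt{T\Lambda}+\tau\Lambda)$. Our learner is \Wait with target $g$.

The target switches in round $t+1$ only if $A_{t+1}\ne A_t$ or $t\in A_t$. The ratio $p_t(A)/\pi(A)$ depends only on $A\cap[t-1]$, so $\P(t\in A_t)=1/T$. Thus the second kind of switch occurs at most once in expectation. Switches of the first kind are at least $2\tau$ rounds apart. By Lemma~\ref{lem:wait}, \Wait can differ from the target only in the $2\tau$ rounds starting at a switch of the second kind. This adds at most $2\tau$ to the expected regret.

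\textbf{Lower bound.} We use the following observation here and in Appendix~\ref{app:convex}.

\begin{lemma}\label{lem:realizable}
Let $\tau,d\ge4$, $b=\lfloor\tau/4\rfloor$ and $k=4\min\{\lfloor d/4\rfloor,\lfloor T/\tau\rfloor\}$. Suppose that the losses are nonnegative and constant on each of the first $k$ blocks of $b$ rounds. Suppose also that in each block, given the earlier losses, every fixed action has loss at least $a$ per round with probability at least $1/2$. Then every learner with dwell time $\tau$ has expected total loss at least $abk/4$.
\end{lemma}

\begin{proof}
In expectation, at least $k/2$ blocks begin with an action whose loss is at least $a$. Any four consecutive blocks contain at most one switch, so at most $k/4$ blocks contain a switch. Each of the remaining blocks of the first kind costs at least $ab$.
\end{proof}

Note that $b\ge\tau/8$ and $k\ge\min\{d/2,2T/\tau\}$. Even without a dwell time, the regret is at least $c\min\{T,\sqrt{dT}\}$~\cite{BPS09}, which suffices when $\tau<4$. For $\tau\ge4$, follow a uniformly random path in a shattered tree of depth $k\le d$. Present each labeled node $b$ times, and repeat the last one until round $T$. Some hypothesis has loss zero, and Lemma~\ref{lem:realizable} with $a=1$ gives $\E[\Reg]\ge bk/4\ge c\min\{T,d\tau\}$. \qed

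\section{Section~\ref{sec:convex} Proofs}

\subsection{Proof of Lemma~\ref{lem:gibbs}}\label{app:gibbs}

We use a standard consequence of the logarithmic Sobolev inequality~\cite{BL00} and Herbst's argument~\cite[Chapter~5]{Led01}. If a density on a convex body is proportional to $e^{-W}$ with $W$ being $\kappa$-strongly convex, then $\ln\E[e^{\lambda(f-\E f)}]\le\lambda^2/(2\kappa)$ for every $1$-Lipschitz $f$ and every real $\lambda$. Each $p_t$ has this form with $\kappa=\beta\mu$. So under each $p_t$, every loss function $\ell$ satisfies
\begin{equation}\label{eq:conc}
0\le\ln\E\big[e^{\pm\beta(\ell-\E\ell)}\big]\le\frac{\beta}{2\mu},
\qquad
\P\Big(\beta|\ell-\E\ell|>\frac1\tau\Big)\le2\exp\Big(-\frac{\mu}{2\beta\tau^2}\Big)=\frac{2}{T^3}.
\end{equation}

\textbf{Regret.} Let $Z_t$ be the normalizing constant of $p_t$, for $t\le T+1$. By \eqref{eq:conc},
\[
\ln(Z_{t+1}/Z_t)=\ln\E_{p_t}[e^{-\beta\ell_t}]\le-\beta\,\E_{p_t}[\ell_t]+\beta/(2\mu).
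\]
We have $Z_1\le\mathrm{vol}(\X)$. The set $u+(\X-u)/T$ lies in $\X$, has volume $T^{-d}\mathrm{vol}(\X)$, and is within distance $1/T$ of $u$. Integrating over it gives
\[
Z_{T+1}\ge T^{-d}\,\mathrm{vol}(\X)\exp\Big(-\beta\Big(\sum\nolimits_t\ell_t(u)+1+\frac{\mu}{2}\Big)\Big).
\]
Summing over $t$, we obtain
\[
\sum_t\big(\E_{p_t}[\ell_t]-\ell_t(u)\big)\le\frac{T}{2\mu}+\frac{d\ln T}{\beta}+\frac\mu2+1
=\frac{T+12d\tau^2\ln^2T}{2\mu}+\frac\mu2+1=\mu+1 .
\]

\textbf{Admissibility.} For $2\le r\le T$, let $B_r=\{x:|\ln(p_r(x)/p_{r-1}(x))|>(\ln4)/\tau\}$. With $\ell=\ell_{r-1}$ and expectations under $p_{r-1}$,
\[
\ln(p_r/p_{r-1})=-\beta(\ell-\E\ell)-\ln\E\big[e^{-\beta(\ell-\E\ell)}\big].
\]
Since $\beta/(2\mu)=1/(12\tau^2\ln T)\le(\ln4-1)/\tau$, \eqref{eq:conc} gives $p_{r-1}(B_r)\le2/T^3$. The same identity holds for $\ln(p_{r-1}/p_r)$ with $-\ell$ in place of $\ell$ and expectations under $p_r$. Hence also $p_r(B_r)\le2/T^3$.

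Suppose \eqref{eq:window} fails at $(s,x)$. By Lemma~\ref{lem:ln4}, $x\in B_r$ for some $s\le r\le\min\{s+\tau-1,T\}$. Group such points by the smallest such $r$. The group $r=s$ has $p_s$-probability at most $2/T^3$. In a group with $r>s$, the point avoids $B_{s+1},\dots,B_{r-1}$, so $p_s(x)\le4p_{r-1}(x)$. That group has $p_s$-probability at most $4p_{r-1}(B_r)\le8/T^3$. There are at most $\tau$ groups. \qed

\subsection{Proof of Theorem~\ref{thm:convex}}\label{app:convex}

\textbf{Upper bound.} \Wait guarantees the dwell time. By Theorem~\ref{thm:rounding}, $g_t\sim p_t$, and the sequence $g$ has dwell time $\tau$ unless \eqref{eq:window} fails at $(s,g_s)$ for some $s$. By Lemma~\ref{lem:gibbs}, this exception has probability at most $8\tau/T^2$. Outside it, \Wait reproduces $g$. Any two actions differ in loss by at most $1$ per round, so
\[
\E[\Reg]\le\mu+1+T\cdot8\tau/T^2\le\mu+9 .
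\]

\textbf{Lower bound.} Center the ball at the origin and write $x^{(j)}$ for the $j$-th coordinate of $x$. First use the instance of Lemma~\ref{lem:lower} for $n=2$, with loss $1/2+\varepsilon_{r,1}x^{(1)}$ in block $r$. These losses lie in $[0,1]$, and the two points with $x^{(1)}=\pm1/2$ act as the experts. The $\sigma_r$ now lie in $[-1,1]$, but \eqref{eq:block} and $\E[V]=0$ still hold, and the bound in expectation uses nothing else about $V$. Hence $\E[\Reg]\ge c(\sqrt T+\tau)$. This proves the claim if $\tau<4$ or $d<4$.

Otherwise, take $b$ and $k$ as in Lemma~\ref{lem:realizable}, and let $a=1/(2\sqrt k)$. In block $j\le k$ use the loss $|x^{(j)}-a\varepsilon_j|$, where the $\varepsilon_j$ are independent uniform signs. Set all later losses to zero. The point $(a\varepsilon_1,\dots,a\varepsilon_k,0,\dots,0)$ lies in $\X$ and has loss zero. Every action has loss at least $a$ for at least one value of $\varepsilon_j$. Lemma~\ref{lem:realizable} gives
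\[
\E[\Reg]\ge b\sqrt k/8\ge c\min\{\tau\sqrt d,\sqrt{\tau T}\}.
\]
The better of the two instances proves the claim. \qed

\section{Section~\ref{sec:tail} Proofs}

\subsection{Proof of Lemma~\ref{lem:weighted}}\label{app:weighted}

We use induction on $t$. The claim holds for $t=1$ because $\omega_1$ is constant. Assume that it holds in all rounds before $t$, and let $\theta=\eta+2\gamma$. Stability of the weights implies $e^{-2\gamma}Q_{s-1}(F)\le Q_s(F)\le e^{2\gamma}Q_{s-1}(F)$ for $2\le s\le t$ and every event $F$ determined by the first $t-1$ actions.

\textbf{Effect of one round.} Consider a round $s\geq 2$ in which $q_s(i)-p_s(i)\le f_s(i)$ for all $i$, so that the rule is well defined. Since $\omega_s$ depends only on the past, the conditional law of $x_s$ given the past is the same under $Q_s$ and $\P$. Under $Q_s$, the learner therefore leaves $i$ with probability $[q_s(i)-p_s(i)]^+$. The vectors $[q_s-p_s]^+$ and $[p_s-q_s]^+$ have equal sums and disjoint supports. So the event $F_{s,i}$ that the learner switches to $i$ in round $s$ satisfies
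\[
Q_s(F_{s,i})=[p_s(i)-q_s(i)]^+,
\]
and $Q_s(x_s=i)=p_s(i)$. It remains to show that round $t$ is well defined.

\textbf{Enough mass is free to move.} For $2\le s<t$, the induction hypothesis gives
\[
q_s(i)\ge e^{-2\gamma}Q_{s-1}(x_{s-1}=i)=e^{-2\gamma}p_{s-1}(i)\ge e^{-\theta}p_s(i).
\]
Thus $Q_s(F_{s,i})\le(1-e^{-\theta})p_s(i)$, and
\[
Q_t(F_{s,i})\le e^{2\gamma(t-s)}(1-e^{-\theta})\,p_s(i)\le e^{\theta(t-s)}(1-e^{-\theta})\,p_t(i).
\]
A learner that is locked at $i$ in round $t$ switched to $i$ in one of the previous $\tau-1$ rounds. Therefore
\[
q_t(i)-f_t(i)\le p_t(i)(1-e^{-\theta})\sum_{r=1}^{\tau-1}e^{\theta r}=p_t(i)\big(e^{\theta(\tau-1)}-1\big)\le p_t(i),
\]
where the last step uses $\theta\tau\le\ln2$. This is the required inequality $q_t(i)-p_t(i)\le f_t(i)$. Finally, the algorithm never switches while locked, so it has dwell time $\tau$. \qed

\subsection{Proof of Theorem~\ref{thm:tail}}\label{app:tail}

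\textbf{Dwell time.} By \eqref{eq:weights}, $\omega_{t+1}/\omega_t$ is a weighted average of the numbers $1+\lambda_ky_t$, which lie within $1/(6\tau)$ of $1$. The weights are therefore $\gamma$-stable with $\gamma=-\ln(1-\frac1{6\tau})\le\frac{1}{5\tau}$. Then $(\eta+2\gamma)\tau\le\frac14+\frac25<\ln2$, so Lemma~\ref{lem:weighted} applies.

\textbf{Regret.} Let $\Phi_t=\sum_k2^{-k-1}M_t^k$, so that $\Phi_0\le1$ and $\Phi_t-\Phi_{t-1}=\omega_ty_t$. Lemma~\ref{lem:weighted} gives
\[
\E[\omega_ty_t]=\E[\omega_t]\sum\nolimits_ip_t(i)\big(\ell_t(i)-\langle p_t,\ell_t\rangle\big)=0 .
\]
Hence $\E[\Phi_T]\le1$. As $\Phi_T$ is positive, Markov's inequality gives $\Phi_T\le1/\delta$ with probability at least $1-\delta$. Let $Y=\sum_ty_t$ and $L=\ln(2/\delta)$. On this event, the inequality $\ln(1+z)\ge z-z^2$ for $z\ge-1/2$ shows that, for every $k$,
\[
\lambda_kY-\lambda_k^2T\le\ln M_T^k\le L+k\ln2 .
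\]
If $L>T$, then $Y\le T\le\sqrt{TL}$. Otherwise let $k$ be the least nonnegative integer with $4^k\ge L$. Then $k\le\lceil\log_4T\rceil$, $k\le L$, and $\sqrt L\le2^k\le2\sqrt L$. It follows that $\lambda_k\le2\sqrt{L/T}$ and $1/\lambda_k\le\sqrt{T/L}+6\tau$, so
\[
Y\le\lambda_kT+2L/\lambda_k\le4\sqrt{TL}+12\tau L .
\]
The regret equals $Y$ plus the regret of fractional Hedge. By \eqref{eq:hedge}, the latter is at most $\sqrt{(T/2)\ln n}+4\tau\ln n$. This proves the upper bound, and Lemma~\ref{lem:lower} gives the lower bound.

\textbf{Running time.} For fixed losses, the transition probabilities depend on the past only through the current expert and the remaining lock time. Also, $M_t^k/M_{t-1}^k$ depends only on $x_t$. It therefore suffices to store $\E[M_t^k\one_{\{x_t=i,\ \text{remaining lock time}=j\}}]$ for all $k$, all $i\in[n]$ and all $0\le j<\tau$. These $O(n\tau\ln T)$ numbers determine $q_{t+1}$ and $f_{t+1}$. The destination of a switch does not depend on its origin, so the table can be updated in time linear in its size. \qed

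\end{document}
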